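\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amsthm,amssymb,mathtools}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newcommand{\R}{\mathbb{R}}
\newcommand{\tf}{\tilde f}
\newcommand{\tL}{\tilde L}

\title{A Short Proof of the Communication Complexity\\
of Distributed Proximal LBFGS}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We give a short, self-contained proof of the convergence rates and
communication bounds of Lee, Lim, and Wright for their distributed
proximal LBFGS method. The linear, sublinear, and nonconvex rates all
follow by substituting a test vector into one descent inequality. The
argument needs no eigenvalue recursion for the LBFGS matrices, no
estimate linking the step size to the subproblem accuracy, and no
comparison of proximal steps in different metrics. The original
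constants are recovered, and the nonconvex bound improves by at least
the ratio of the two eigenvalue bounds.
\end{abstract}

\section{Introduction}
\label{sec:intro}

This paper concerns the regularized empirical risk minimization problem
\begin{equation}
\min_{w\in\R^d}\quad F(w)\coloneqq f(X^Tw)+g(w).
\label{eq:f}
\end{equation}
The columns of the nonzero matrix $X\in\R^{d\times n}$ are divided among
several machines, and $f$ is a sum of one term per machine. The gradient
of $f$ is $L$-Lipschitz, and $g$ is proper, closed, and convex. The set
$\Omega$ of minimizers is assumed nonempty, and $F^*$ is the minimum.

Lee, Lim, and Wright \cite{LLW18} solve \eqref{eq:f} by building an
LBFGS model of $F$, applying a fixed number of SpaRSA iterations
\cite{WNF09} to the model, and backtracking along the resulting
direction. Their main result, Theorem~3.3 of \cite{LLW18}, gives a
linear rate under a weak form of strong convexity, an $O(1/t)$ rate
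under convexity, and an $O(1/\sqrt t)$ stationarity rate in general.
Its proof combines an analysis of SpaRSA with known eigenvalue estimates
and the theory of inexact quadratic approximation in \cite{LW19}.

We prove the whole theorem, including what it needs about LBFGS, SpaRSA,
and the line search, from first principles. Three observations shorten
the argument.
\begin{itemize}
\item The BFGS update is unchanged when a curvature pair is rescaled, so
the possible LBFGS matrices lie in a compact set of positive definite
matrices.
\item By the inequality $(a+b)^2\ge4ab$, backtracking achieves a fixed
fraction of the model decrease, however inaccurately the model was
minimized. This fraction is at least the explicit one in \cite{LLW18}.
\item The model minimum can be bounded by evaluating the model at a
multiple of the proximal gradient step. The nonconvex case then has the
same proof as the convex cases, with a different test vector.
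\end{itemize}

Section~\ref{sec:alg} recalls the method. Section~\ref{sec:analysis}
states the results and checks that they contain the original theorem.
Section~\ref{sec:related} compares the argument with earlier ones, and
Section~\ref{sec:conclusions} concludes. The proofs are in
Appendix~\ref{app:proofs}.

\subsection*{Notation}
\begin{itemize}
\item Norms are Euclidean, and $\|z\|_H^2\coloneqq z^THz$.
\item $\tf(w)\coloneqq f(X^Tw)$. Its gradient is Lipschitz with constant
$\tL\coloneqq\|X^TX\|L$.
\item $\rho\ge0$ is any number for which $\tf+\frac\rho2\|\cdot\|^2$ is
convex. One can take $\rho=0$ for convex $f$, and $\rho=\tL$ always.
\item $P_\Omega(w)$ is a point of $\Omega$ nearest to $w$, and
$e_t\coloneqq F(w_t)-F^*$.
\end{itemize}

\section{Algorithm}
\label{sec:alg}

Everything in this section is from \cite{LLW18}. The parameters are
integers $m,S\ge1$ and reals $a_0,\delta>0$, $\beta>1$, and
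$\sigma_0,\sigma_1,\theta\in(0,1)$. The starting point satisfies
$F(w_0)<\infty$. At the iterate $w_t$, set
\[
\ell_t(z)\coloneqq\nabla\tf(w_t)^Tz+g(w_t+z)-g(w_t),\qquad
Q_t(z)\coloneqq\ell_t(z)+\tfrac12\|z\|_{H_t}^2 .
\]
The function $\ell_t$ is convex and vanishes at $0$. In particular,
$Q_t^*\coloneqq\inf Q_t\le0$.

\subsection{Constructing $H_t$}
The pair $s=w_{i+1}-w_i$, $y=\nabla\tf(w_{i+1})-\nabla\tf(w_i)$ is
stored if $s\ne0$ and $s^Ty\ge\delta\|s\|^2$. Only the latest $m$ such
pairs are kept. Until a pair has been stored, $H_t=a_0I$. Afterwards,
$H_t$ is obtained from $\gamma_tI$ by applying the BFGS update
\[
\mathcal U(B,s,y)\coloneqq B-\frac{Bss^TB}{s^TBs}+\frac{yy^T}{s^Ty}
\]
once for each stored pair, oldest first. Here $\gamma_t=\gamma(s,y)$ is
computed from the newest pair, and we allow $\gamma$ to be any of
$s^Ts/s^Ty$, $s^Ty/s^Ts$, and $y^Ty/s^Ty$. (The first is printed in
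\cite{LLW18}, the bounds stated there correspond to the second, and the
third is used in \cite{LLW19}.)

The implementation writes this matrix in compact form. If the stored
pairs are the columns of $S_t$ and $Y_t$, and $D_t$ and $L_t$ are the
diagonal and strictly lower triangular parts of $S_t^TY_t$, then
\cite[Theorem~2.3]{BNS94} gives
\[
H_t=\gamma_tI-\begin{bmatrix}\gamma_tS_t&Y_t\end{bmatrix}
\begin{bmatrix}\gamma_tS_t^TS_t&L_t\\L_t^T&-D_t\end{bmatrix}^{-1}
\begin{bmatrix}\gamma_tS_t&Y_t\end{bmatrix}^T .
\]
This identity serves only to match our description with that of
\cite{LLW18}.

\subsection{Solving the Subproblem}
While no pair is stored, the direction $p_t$ is the exact minimizer of
$Q_t$. Otherwise it is the result of at least $S$ SpaRSA iterations
started at $0$. Given $p$ and $\psi>0$, an iteration computes
\begin{equation}
p^+=\arg\min_z\ \bigl(\nabla\tf(w_t)+H_tp\bigr)^Tz
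+\tfrac\psi2\|z-p\|^2+g(w_t+z),
\label{eq:prox}
\end{equation}
multiplying $\psi$ by $\beta$ until
\begin{equation}
Q_t(p)-Q_t(p^+)\ge\tfrac{\sigma_0\psi}2\|p^+-p\|^2 .
\label{eq:accept}
\end{equation}
The first trial value of $\psi$ is $\gamma_t$ in the first iteration.
In later ones it is the Rayleigh quotient of $H_t$ at the preceding
SpaRSA step. If $p^+=p$, then $p$ minimizes $Q_t$ and SpaRSA stops.

\subsection{Line Search}
The next iterate is $w_{t+1}=w_t+\alpha_tp_t$, where $\alpha_t$ is the
first $\alpha$ in the list $1,\theta,\theta^2,\dotsc$ with
\begin{equation}
F(w_t+\alpha p_t)\le F(w_t)+\sigma_1\alpha\,\ell_t(p_t).
\label{eq:armijo}
\end{equation}

\subsection{Communication Cost}
Passing from $w_t$ to $w_{t+1}$ is one \emph{main iteration}. It takes
at most two rounds of $O(d)$ communication, one for the gradient and one
for $p_t$. All other messages have length $O(m)$ and belong to the
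update of $H_t$ or to a trial of \eqref{eq:accept} or
\eqref{eq:armijo}. The lemmas below bound the number of trials in each
backtracking loop uniformly. It therefore suffices to count main
iterations.

\section{Communication Complexity}
\label{sec:analysis}

The first lemma supplies the constants in which the rates are expressed.

\begin{lemma}
\label{lem:sparsa}
The following hold with constants independent of $t$ and $S$.
\begin{enumerate}
\item There are $c_1\ge c_2>0$ with
\begin{equation}
c_2I\preceq H_t\preceq c_1I .
\label{eq:H}
\end{equation}
\item All trial values of $\psi$ lie in a compact interval
$\Psi\subset(0,\infty)$.
\item There is $\eta\in[0,1)$ with
\begin{equation}
Q_t(p_t)\le(1-\eta^S)\,Q_t^* .
\label{eq:approx}
\end{equation}
\end{enumerate}
\end{lemma}

From now on $c_1,c_2,\eta$ are \emph{any} constants in these ranges that
satisfy \eqref{eq:H} and \eqref{eq:approx} for all $t$. The second lemma
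uses nothing about the accuracy of $p_t$ beyond $Q_t(p_t)\le0$.

\begin{lemma}
\label{lem:search}
The line search ends with
$\alpha_t\ge\min\{1,\theta(1-\sigma_1)c_2/\tL\}$, and
\begin{equation}
e_{t+1}-e_t\le\sigma_1\bar\alpha\,Q_t(p_t),\quad\text{where}\quad
\bar\alpha\coloneqq\max\left\{\inf_i\alpha_i,\
\min\left\{1,\frac{4\theta(1-\sigma_1)c_2}{\tL}\right\}\right\}.
\label{eq:search}
\end{equation}
\end{lemma}

The number $\bar\alpha$ may exceed some of the step sizes. The rates
need only \eqref{eq:search}.

\begin{theorem}
\label{thm:main}
Let $\tau\coloneqq\sigma_1\bar\alpha(1-\eta^S)$ and
$c\coloneqq c_1+\rho$. The method of Section~\ref{sec:alg} has the
following properties, where the iteration counts are for
$0<\epsilon<e_0$.
\begin{enumerate}
\item Suppose that, for some $\mu>0$, all $w$, and all
$\lambda\in[0,1]$,
\begin{equation}
F\bigl((1-\lambda)w+\lambda P_\Omega(w)\bigr)\le(1-\lambda)F(w)
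+\lambda F^*-\frac{\mu\lambda(1-\lambda)}2\|w-P_\Omega(w)\|^2 .
\label{eq:strong}
\end{equation}
Then
\[
e_{t+1}\le\left(1-\frac{\tau\mu}{\mu+c}\right)e_t
\qquad\text{for all }t .
\]
Hence $e_t\le\epsilon$ once
$t\ge\frac{\mu+c}{\tau\mu}\log\frac{e_0}\epsilon$.

\item Suppose that $F$ is convex and that
$R_0\coloneqq\sup\{\|w-P_\Omega(w)\|:F(w)\le F(w_0)\}$ is finite, as it
is when this level set is bounded. Then
\[
e_{t+1}\le\left(1-\frac\tau2\right)e_t\quad\text{if }e_t\ge cR_0^2,
\qquad
e_t\le\frac{2(cR_0^2+e_0)}{\tau t}\quad\text{for all }t\ge1 .
\]
Hence $e_t\le\epsilon$ once $t\ge2(cR_0^2+e_0)/(\tau\epsilon)$. If
$\epsilon\ge cR_0^2$, then $t\ge\frac2\tau\log\frac{e_0}\epsilon$
suffices.

\item Let $G_t\coloneqq\arg\min_z\ell_t(z)+\frac12\|z\|^2$. With no
convexity assumption on $F$,
\[
\min_{0\le i\le t}\|G_i\|^2\le\frac{2\max\{1,c_1\}\,e_0}{\tau(t+1)}
\qquad\text{for all }t .
\]
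\end{enumerate}
\end{theorem}

Theorem~\ref{thm:main} contains Theorem~3.3 of \cite{LLW18}. The two
statements differ in three places.

\paragraph{The constant $\bar\alpha$.}
In \cite{LLW18}, $\bar\alpha$ is a lower bound on the step sizes, with
the explicit estimate
\[
\min\left\{1,\frac{2\theta(1-\sigma_1)c_2}{\tL(1+\eta^{S/2})}\right\}.
\]
The value in \eqref{eq:search} is at least as large as every such lower
bound and as this estimate. All three claims get stronger as
$\bar\alpha$ grows.

\paragraph{The nonconvex bound.}
The original third claim has
\[
C\coloneqq\frac{c_1^2}{2c_2}
\left(1+\frac1{c_2}+\sqrt{1-\frac2{c_1}+\frac1{c_2^2}}\right)^2
\]
in place of $2\max\{1,c_1\}$. (The symbol $\gamma$ in its denominator is
the name of $\sigma_1$ in \cite{LW19}.) Since $c_1\ge c_2$, the square
root is at least $|1-1/c_2|$. Thus
\[
C\ge2\left(\frac{c_1}{c_2}\right)^2\max\left\{c_2,\frac1{c_2}\right\}
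\ge\frac{c_1}{c_2}\cdot2\max\{1,c_1\},
\]
and our bound is smaller by a factor of at least $c_1/c_2$.

\paragraph{The constant $c$.}
The first two original claims have $c_1$ in place of $c$. For convex $f$
the two are equal. For nonconvex $f$, note that \cite{LLW18} specifies
$c_1$ only as some constant satisfying \eqref{eq:H}. The number $c$ is
such a constant, and with this choice the claims hold as printed there.
Appendix~\ref{app:example} shows that, for nonconvex $f$, the first
claim can fail for the smallest $c_1$ satisfying \eqref{eq:H}. Some
enlargement is therefore unavoidable.

\section{Related Works}
\label{sec:related}

The closest analysis is that of Lee and Wright \cite{LW19}, on which
\cite{LLW18} relies. It has been extended to weaker assumptions
\cite{PZZ18}, to block-coordinate methods \cite{LW20}, and to manifold
identification \cite{Lee20}. We keep several of its ingredients. The
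relative accuracy condition \eqref{eq:approx} appears there and earlier
in \cite{BLPP16}. Testing the model on the segment toward a solution
goes back at least to Nesterov \cite{Nes13}, and its use with
\eqref{eq:strong} is from \cite{LW19}. Telescoping $1/e_t$ is classical.
Our only change to this part is to use one value of $\lambda$ that is
feasible at every iteration, which avoids splitting the sublinear bound
into phases.

For the line search, \cite[Corollary~1]{LW19} compares $Q_t(p_t)$ with
$Q_t(\lambda p_t)$ and tunes $\lambda$ to the accuracy. This gives
$\ell_t(p_t)\le-\|p_t\|_{H_t}^2/(1+\eta^{S/2})$ and then a lower bound
on $\alpha_t$. The same route is taken in \cite{LW20,PZZ18}.
Lemma~\ref{lem:search} omits this step by bounding the product
$\alpha_t\ell_t(p_t)$ directly. The intermediate quantity
$\ell_t(p_t)^2/\|p_t\|^2$ is the composite analogue of the one in
Zoutendijk's theorem \cite[Theorem~3.2]{NW06}.

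For nonconvex problems, \cite{LW19} passes from $Q_t^*$ to the exact
minimizer of $Q_t$, and from there to $G_t$ by a lemma of Tseng and Yun
\cite{TY09} that compares proximal steps in two metrics. That lemma is
the source of the square root in $C$. We use neither the lemma nor the
exact minimizer. Our test vector plays the role of the Cauchy point in
trust-region methods \cite{CGT00}. Measuring progress by the minimum of
a proximal model is also central to \cite{KNS16}.

Bounds of the form \eqref{eq:H} are usually proved by following traces
and determinants through the updates \cite{LN89}. One can instead bound
the norms of the matrix and its inverse; see \cite[Lemma~4.1]{Man24}.
Those arguments give numerical values, which compactness does not. The
original theorem needs only existence, and any valid numerical values
can be inserted in Theorem~\ref{thm:main}. Our treatment of SpaRSA
condenses the one in the appendix of \cite{LLW18}: acceptance and
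contraction, proved separately there, are here two cases of one
inequality. The three observations in Section~\ref{sec:intro} are
elementary, and we claim only their use to shorten this proof.

\section{Conclusions}
\label{sec:conclusions}

The guarantees for distributed proximal LBFGS follow from the single
inequality \eqref{eq:master} below. The LBFGS matrices and SpaRSA enter
only through \eqref{eq:H} and \eqref{eq:approx}. The same proof, with
the improved constants, therefore covers any other matrices and
subproblem solver with these two properties.

\appendix
\section{Proofs}
\label{app:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:sparsa}]
\emph{Part 1.} Dividing a stored pair by $\|s\|$ changes neither
$\mathcal U$ nor $\gamma$, and puts the pair in the compact set
\[
\mathcal P\coloneqq\{(s,y):\|s\|=1,\ \|y\|\le\tL,\ s^Ty\ge\delta\}.
\]
For $B\succ0$ and $(s,y)\in\mathcal P$, the update is continuous and
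positive definite. Indeed, with $a=s^TBz/s^TBs$,
\[
z^T\mathcal U(B,s,y)z=\|z-as\|_B^2+\frac{(y^Tz)^2}{s^Ty},
\]
which vanishes only if $z=as$ and $a\,s^Ty=0$, that is, if $z=0$. The
set $\Gamma\coloneqq\{a_0\}\cup\gamma(\mathcal P)\subset(0,\infty)$ is
compact. Hence $\mathcal B_0\coloneqq\{bI:b\in\Gamma\}$ and
$\mathcal B_{j+1}\coloneqq\mathcal U(\mathcal B_j\times\mathcal P)$ are
compact sets of positive definite matrices. Every $H_t$ lies in
$\mathcal B_0\cup\dots\cup\mathcal B_m$, which proves \eqref{eq:H}.

\emph{Part 2.} Drop the index $t$ and put $u=p^+-p$. The optimality
condition of \eqref{eq:prox} says that $(H-\psi I)u\in\partial Q(p^+)$.
Since $Q-\frac12\|\cdot\|_H^2$ is convex,
\begin{equation}
Q(p^++z)\ge Q(p^+)+z^T(H-\psi I)u+\tfrac12\|z\|_H^2
\qquad\text{for all }z .
\label{eq:inner}
\end{equation}
Taking $z=-u$ gives $Q(p)-Q(p^+)\ge\psi\|u\|^2-\frac12\|u\|_H^2$, so
\eqref{eq:accept} holds whenever $\psi\ge c_1$. First trial values lie
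in $\Gamma\cup[c_2,c_1]$. We can therefore take $\Psi$ to be the convex
hull of $\Gamma\cup[c_2,\beta c_1]$.

\emph{Part 3.} For an accepted step, minimize both sides of
\eqref{eq:inner} over $z$ and then use \eqref{eq:accept}:
\[
Q(p^+)-Q^*\le\tfrac12u^T\bigl(H-2\psi I+\psi^2H^{-1}\bigr)u
\le\tfrac12\Bigl(c_1+\frac{\psi^2}{c_2}\Bigr)\|u\|^2
\le A\bigl(Q(p)-Q(p^+)\bigr),
\]
where $A\coloneqq\max_{\psi\in\Psi}(c_1/\psi+\psi/c_2)/\sigma_0$. Thus
$Q(p^+)-Q^*\le\eta\,(Q(p)-Q^*)$ with $\eta=A/(1+A)$. Iterating from
$Q(0)=0$ gives \eqref{eq:approx}. An exact minimizer also satisfies
\eqref{eq:approx}, because $Q^*\le0$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:search}]
If $p_t=0$, then $\alpha_t=1$ and the claims are trivial. Otherwise
write $p=p_t$, $q=-Q_t(p)\ge0$, and $D=-\ell_t(p)$. By \eqref{eq:H} and
$(a+b)^2\ge4ab$,
\begin{equation}
D\ge q+\tfrac{c_2}2\|p\|^2,\qquad\text{so}\qquad D^2\ge2c_2\,q\,\|p\|^2 .
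\label{eq:amgm}
\end{equation}
For $\alpha\in[0,1]$, the Lipschitz continuity of $\nabla\tf$ and the
convexity of $g$ give
\[
F(w_t+\alpha p)-F(w_t)\le-\alpha D+\tfrac{\tL}2\alpha^2\|p\|^2 .
\]
So a trial step is accepted whenever
$\alpha\le2(1-\sigma_1)D/(\tL\|p\|^2)$, and therefore
\[
\alpha_t\ge\min\left\{1,\frac{2\theta(1-\sigma_1)D}{\tL\|p\|^2}\right\}.
\]
The bound on $\alpha_t$ follows from $D\ge\frac{c_2}2\|p\|^2$.
Multiplying instead by $D$ and using \eqref{eq:amgm} gives
$\alpha_tD\ge\min\{1,4\theta(1-\sigma_1)c_2/\tL\}\,q$. Also
$\alpha_tD\ge(\inf_i\alpha_i)\,q$. Hence $\alpha_tD\ge\bar\alpha q$, and
\eqref{eq:armijo} yields \eqref{eq:search}.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
By \eqref{eq:search} and \eqref{eq:approx}, $e_{t+1}-e_t\le\tau Q_t^*$.
With \eqref{eq:H}, this gives
\begin{equation}
e_{t+1}\le e_t+\tau\Bigl(\ell_t(z)+\frac{c_1}2\|z\|^2\Bigr)
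\qquad\text{for all }z\in\R^d .
\label{eq:master}
\end{equation}
The choice $z=0$ shows that $e_t$ is nonincreasing.

\emph{Claims 1 and 2.} A convex $F$ satisfies \eqref{eq:strong} with
$\mu=0$, so that inequality is available in both cases. The definition
of $\rho$ gives $\ell_t(z)\le F(w_t+z)-F(w_t)+\frac\rho2\|z\|^2$. Put
$z=\lambda(P_\Omega(w_t)-w_t)$ in \eqref{eq:master} and apply
\eqref{eq:strong}:
\begin{equation}
e_{t+1}\le(1-\tau\lambda)e_t+\frac{\tau\lambda}2
\bigl(c\lambda-\mu(1-\lambda)\bigr)\|w_t-P_\Omega(w_t)\|^2,
\qquad\lambda\in[0,1].
\label{eq:segment}
\end{equation}
For Claim 1, take $\lambda=\mu/(\mu+c)$, which makes the last term zero.

For Claim 2, we have $\mu=0$ and $\|w_t-P_\Omega(w_t)\|\le R_0$. If
$e_t\ge cR_0^2$, then $\lambda=1$ gives $e_{t+1}\le(1-\tau/2)e_t$. Next
let $E=cR_0^2+e_0$. As long as $e_{t+1}>0$, the choice
$\lambda=e_t/E\le1$ gives $e_t-e_{t+1}\ge\tau e_t^2/(2E)$, so
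\[
\frac1{e_{t+1}}-\frac1{e_t}\ge\frac{e_t-e_{t+1}}{e_t^2}\ge\frac\tau{2E}.
\]
Summing gives $e_t\le2E/(\tau t)$, a bound that is trivial if $e_t=0$.
The iteration counts follow from these rates and $1-x\le\exp(-x)$.

\emph{Claim 3.} The definition of $G_t$ gives
$-G_t\in\partial\ell_t(G_t)$, so $0=\ell_t(0)\ge\ell_t(G_t)+\|G_t\|^2$.
Put $z=\lambda G_t$ in \eqref{eq:master}, with
$\lambda=1/\max\{1,c_1\}$. Convexity gives
$\ell_t(\lambda G_t)\le-\lambda\|G_t\|^2$, and $c_1\lambda^2\le\lambda$.
Hence
\[
e_{t+1}\le e_t-\frac{\tau\lambda}2\|G_t\|^2 .
\]
Summing gives $\sum_{i=0}^t\|G_i\|^2\le2e_0/(\tau\lambda)$, which
implies the claim.
\end{proof}

\section{The Choice of $c_1$ for Nonconvex $f$}
\label{app:example}

This example is not used in the proofs. It shows that $c$ cannot be
replaced in Claim~1 by an arbitrary $c_1$ satisfying \eqref{eq:H}. Let
$\rho\ge1$, $X=I$, $a_0=1$, $\delta=\rho$, and
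\[
f(u,v)=\tfrac\rho2(u^2-v^2),\qquad g(u,v)=\tfrac{\rho+1}2v^2,\qquad
w_0=(\rho^{-3/2},1).
\]
Then $F=\frac12(\rho u^2+v^2)$ satisfies \eqref{eq:strong} with $\mu=1$,
and $\tL=\rho$. With $H_t=I$, the direction at $(u,v)$ is
$(-\rho u,-v/(\rho+2))$. So $v$ never vanishes, and every pair has
$s^Ty=\rho(s_1^2-s_2^2)<\delta\|s\|^2$. No pair is ever stored, and we
may take $c_1=c_2=1$ and any fixed $\eta\in[0,1)$.

Since $\nabla F(w_0)^Tp_0\ge-2/\rho$ and $p_0^T\nabla^2F\,p_0\ge1$,
\[
e_0-e_1\le\frac{2\alpha_0}\rho-\frac{\alpha_0^2}2\le\frac2{\rho^2}.
\]
On the other hand, $e_0\ge\frac12$, and both our $\bar\alpha$ and that
of \cite{LLW18} are at least $\theta(1-\sigma_1)/\rho$. Claim~1 with
$c_1$ in place of $c$ would therefore give
$e_0-e_1\ge\sigma_1\theta(1-\sigma_1)(1-\eta^S)/(4\rho)$, which is false
for large $\rho$.

\end{document}
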